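# Byzantine Agents Can Steer Exactly Fault-Tolerant Federated Learning under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated optimization with $N$ agents, up to $f$ of which are Byzantine. Under $2f$-redundancy, filtered gradient methods are known to converge exactly to a minimizer of the honest cost when that cost is strongly convex or satisfies the Polyak–Łojasiewicz (PŁ) condition. A PŁ cost can have many minimizers, and these results leave open whether the faulty agents can affect which one is returned. We show that they can, against every algorithm whose number of gradient evaluations is subexponential in the dimension, and we determine by how much. Let $\kappa$ be the condition number and $R$ a bound on the initial distance to the minimizers. In the range of $f$ covered by the known results, the smallest displacement that a deterministic algorithm can guarantee is $R(f/N)^{\Theta(1/\kappa)}$, up to a factor $O(\sqrt\kappa)$. In particular, one faulty agent can move the output by $\Omega(R)$ once $\kappa$ is of order $\log N$. With $K$ stochastic gradients and identical honest costs, the optimal dimension-free rate is $K^{-\Theta(1/\kappa)}$. For fixed $\kappa$, randomization reduces the displacement to order $Rf/N$ and no further. For convex costs, it can be driven to zero at a cost independent of the dimension.

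## I. Introduction

In federated optimization, a server works with $N$ agents, and agent $i$ holds a cost $q^i:\mathbb R^d\to\mathbb R$. Up to $f$ agents, with $1\le f<N/2$, are Byzantine: they see the whole execution and send whatever they like. Their identities are fixed but unknown. For a set $\mathcal S$ of agents, write $q_{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}q^i$.

**Exact fault-tolerance problem.** Given a set $\mathcal H$ of at least $N-f$ honest agents, find a point of
$$\mathcal X^\star=\arg\min_x q_{\mathcal H}(x).\tag{1}$$

Gupta and Vaidya [2] identified the condition under which this problem can be solved.

**Definition 1 ($2f$-redundancy).** The honest costs are $2f$-redundant if $\arg\min q_{\mathcal S}=\mathcal X^\star$ for every $\mathcal S\subseteq\mathcal H$ with $|\mathcal S|\ge N-2f$.

Dutta and Doan [1] solve (1) from stochastic gradients at rate $O(1/k)$, using two-time-scale local SGD and the comparative elimination (CE) filter. Their guarantees have the same form for strongly convex and for PŁ costs.

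For a strongly convex cost, exact fault-tolerance gives two things. The limit is optimal, and, being unique, it does not depend on the attack. The PŁ assumption in [1] includes quadratic growth around one fixed point, so it also forces uniqueness. But much of the interest in the PŁ condition comes from overparameterized models, whose minimizers are far from unique. Two minimizers can behave very differently away from the training data, which is what backdoor attacks exploit [10], [11].

We therefore ask whether the second guarantee survives. Redundancy gives reason for hope. The honest agents agree on $\mathcal X^\star$, so any rule that selects a point from the set $\mathcal X^\star$ alone is immune to attack. The question is whether an efficient algorithm can behave like such a rule.

**Main contribution.** We define the *influence* of the Byzantine agents as the largest distance between two outputs that they can induce while the honest costs stay fixed. Let $\kappa$ be the condition number and $R$ a bound on the initial distance to $\mathcal X^\star$.

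- For convex costs, the influence can be made arbitrarily small with a number of gradients that does not depend on $d$ (Theorem 1).
- For PŁ costs, every accurate deterministic algorithm using at most $2^{d/4}$ gradients has influence at least $cR(f/N)^{C/\kappa}$ in high dimension. Gradient descent with the CE filter attains this exponent up to a constant factor (Theorem 2). This is our main result.
- With stochastic gradients the effect persists even when all honest costs are identical (Theorem 3).
- For randomized algorithms and fixed $\kappa$, the optimal influence is $\Theta(Rf/N)$ (Theorem 4).

Thus a faulty fraction of order $1/\kappa$ is harmless for the optimal value, whereas a deterministic algorithm needs a fraction exponentially small in $\kappa$ to protect the returned point. The key construction is a smooth PŁ function with condition number $\kappa$ whose minimizers follow, over a range of scales, a snowflake curve of dimension $\Theta(\kappa)$.

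### A. Related work

The CE filter was analyzed for strongly convex costs in [3] and for PŁ costs in [4]. Momentum as a way to remove the error caused by noise appears in [5], and exact convergence for overparameterized models in [6]. Tight error bounds and complexities for heterogeneous agents are given in [7]–[9]. These works measure the optimality gap, the gradient norm or the distance to the minimizers. To our knowledge, no lower bound for general algorithms was known on the attacker's ability to select among exact minimizers.

Our lower bounds also concern stability under a change of data. Stability for PŁ losses is studied in [12], where the uniform bound needs an extra hypothesis on which minimizers are selected. Reproducibility of convex optimization under inexact oracles is studied in [13]. The complexity of reaching some minimizer of a PŁ function is determined in [14].

We borrow several ideas. Switching agents a few at a time is the classical argument from consensus [15]. Hiding a well in high dimension goes back to [16]. The coupling in Theorem 4(a) follows [17]. The norm in the Appendix is a discrete form of Takenaka's representation [18] of the screw lines of von Neumann and Schoenberg [19]. Passing a Łojasiewicz inequality through a Moreau envelope is also known [20]. The new ingredients are the energy in Lemma 3, which has no critical points away from such a curve, and the way its two ends are locked in Lemma 2.

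## II. Resilient Gradient Descent and Byzantine Influence

An *algorithm* is any protocol between the server and the agents that ends with an output $\hat x$ at the server. An honest agent accesses its cost only by evaluating gradients. The algorithm has *budget* $K$ if the honest agents make at most $K$ evaluations in total in every execution, whatever values are returned. Communication and all other computation are free. Local steps, momentum and arbitrary filters are therefore allowed. Gradients are exact except in Section IV-C.

An *instance* consists of a set $\mathcal H$ and honest costs that satisfy Definition 1 and the assumptions of Section III. An *attack* is any strategy of the other agents, and may use all random choices made so far.

**Definition 2 (error and influence).** For an algorithm $\mathcal A$, let
$$\mathrm{Err}(\mathcal A)=\sup\mathbb E\,\mathrm{dist}(\hat x,\mathcal X^\star),\qquad \mathrm{Inf}(\mathcal A)=\sup W_1(\hat x,\hat x').$$
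The first supremum is over instances and attacks. The second is over instances and pairs of attacks on the same instance, with outputs $\hat x$ and $\hat x'$. Here $W_1$ is the infimum of $\mathbb E\|\hat x-\hat x'\|$ over all couplings. For deterministic outputs it equals $\|\hat x-\hat x'\|$.

Our upper bounds use the following method. The constants $L$ and $\kappa$ are defined in Section III.

> **Algorithm 1: Gradient descent with the CE filter**
>
> Start from $x_0=0$ unless stated otherwise. For $k=0,1,\dots$:
>
> 1. Each agent $i$ reports a vector $g_k^i$, which equals $\nabla q^i(x_k)$ if $i$ is honest.
> 2. The server orders the agents by $\|g_k^i\|$, breaking ties by index. Let $\mathcal F_k$ be the first $N-f$ agents.
> 3. *Option A (averaged):* set $x_{k+1}=x_k-\frac1{L(N-f)}\sum_{i\in\mathcal F_k}g_k^i$.
>
>    *Option S (sampled):* draw $i_k$ uniformly from $\{1,\dots,N\}$. Set $x_{k+1}=x_k-\beta g_k^{i_k}$ if $i_k\in\mathcal F_k$, and $x_{k+1}=x_k$ otherwise, where $\beta=1/(4L\kappa^2)$.

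Option A is the method of [3] with one local step.

## III. Technical Assumptions and Preliminaries

**Assumption 1.** Every honest cost has an $L$-Lipschitz gradient.

**Assumption 2.** The set $\mathcal X^\star$ is nonempty and $\mathrm{dist}(0,\mathcal X^\star)\le R$. With $q^\star=\min q_{\mathcal H}$,
$$\tfrac12\|\nabla q_{\mathcal H}(x)\|^2\ge\mu\,(q_{\mathcal H}(x)-q^\star)\qquad\text{for all }x.$$

Let $\kappa=L/\mu\ge1$. Algorithms know $N,f,d,L,\mu$ and $R$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Upper bounds that use Algorithm 1 assume the condition of [1], [3],
$$\delta:=\frac f{N-f}\le\frac{1}{3\kappa}.\tag{2}$$
The lower bounds hold with or without (2).

Define $\rho(x)=\sqrt{2(q_{\mathcal H}(x)-q^\star)/\mu}$. For a smooth function, the PŁ inequality implies $q_{\mathcal H}-q^\star\ge\frac\mu2\mathrm{dist}(\cdot,\mathcal X^\star)^2$ [21]. Together with Assumptions 1 and 2, this gives
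$$\mathrm{dist}(x,\mathcal X^\star)\le\rho(x)\le\min\Big\{\sqrt\kappa\,\mathrm{dist}(x,\mathcal X^\star),\ \frac{\|\nabla q_{\mathcal H}(x)\|}{\mu}\Big\}.\tag{3}$$
A nonnegative function $P$ with $L$-Lipschitz gradient satisfies $\|\nabla P\|^2\le2LP$. In particular, $\rho$ is $\sqrt\kappa$-Lipschitz.

Applying Definition 1 to $\mathcal H$ and $\mathcal H\setminus\{i\}$ shows that $\nabla q^i=0$ on $\mathcal X^\star$. Hence
$$\Gamma(x):=\max_{i\in\mathcal H}\|\nabla q^i(x)\|\le L\rho(x)\le\kappa\|\nabla q_{\mathcal H}(x)\|.\tag{4}$$

The next lemma, proved in the Appendix, collects what we need about Algorithm 1. Write $\rho_k=\rho(x_k)$.

**Lemma 1.** Assume (2). The following hold for every starting point and every attack.

(a) Under Option A, $x_{k+1}=x_k-(\nabla q_{\mathcal H}(x_k)+e_k)/L$ with $\|e_k\|\le2\delta L\rho_k$, and
$$\rho_{k+1}\le\Big(1-\frac5{18\kappa}\Big)\rho_k,\qquad\sum_{t\ge k}\|x_{t+1}-x_t\|\le6\rho_k.$$

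(b) There is a set of at least $N-2f$ honest agents, determined by the instance and $x_k$, that lies in $\mathcal F_k$ under every attack. We call these agents *safe*.

(c) Under Option S, $\|x_{k+1}-x_k\|\le\rho_k/(4\kappa^2)$. Conditionally on the history before round $k$,
$$\mathbb E\,\rho_{k+1}\le\Big(1-\frac1{32\kappa^3}\Big)\rho_k,\qquad\mathbb E\sum_{t\ge k}\|x_{t+1}-x_t\|\le8\kappa\rho_k.$$

## IV. Main Results

### A. Convex condition

We begin with the convex case, which serves as a benchmark.

**Theorem 1.** Assume (2), and restrict to instances in which $q_{\mathcal H}$ is convex. For every $\eta\in(0,R]$ there is a deterministic algorithm with $\mathrm{Err}\le\eta$, $\mathrm{Inf}\le2\eta$ and budget
$$C\,(N+1)^{f+1}\,\kappa^{3/2}\,(R/\eta)^2\log(2\kappa R/\eta).$$

*Remark.* The budget does not depend on $d$. It is polynomial for fixed $f$, and in particular for one faulty agent.

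*Proof.* Let $x^\dagger$ be the point of least norm in the convex set $\mathcal X^\star$, and let $s=\eta^2/(64\sqrt\kappa R^2)$. There are at most $(N+1)^f$ sets $\mathcal T$ of at least $N-f$ agents. For each of them, the server does the following.

1. Using the reported gradients, it runs $C(\kappa/s)\log(1/s)$ steps of gradient descent from $0$ on $q_{\mathcal T}+\frac{s\mu}2\|\cdot\|^2$, with step size $1/(L+s\mu)$. It projects the result on the ball of radius $R$ and calls it $y_{\mathcal T}$.
2. It runs Option A, with all agents, from $y_{\mathcal T}$ for $C\kappa\log(\kappa/s)$ rounds, and calls the result $w_{\mathcal T}$.

The output is a point $w_{\mathcal T}$ of least norm. By (3) and Lemma 1(a), every $w_{\mathcal T}$ is within $sR$ of $\mathcal X^\star$.

For $\mathcal T=\mathcal H$, the regularized minimizer $y$ satisfies $\|y\|\le\|x^\dagger\|\le R$ and $\nabla q_{\mathcal H}(y)=-s\mu y$. By (3), $\mathrm{dist}(y,\mathcal X^\star)\le sR$. Linear convergence of gradient descent gives $\|y_{\mathcal H}-y\|\le sR$. By Lemma 1(a) and (3), $\|w_{\mathcal H}-y_{\mathcal H}\|\le12\sqrt\kappa\,sR$.

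The projection $w$ of the output on $\mathcal X^\star$ therefore has $\|w\|\le\|x^\dagger\|+14\sqrt\kappa\,sR$. By convexity of $\mathcal X^\star$,
$$\|w-x^\dagger\|^2\le\|w\|^2-\|x^\dagger\|^2\le42\sqrt\kappa\,sR^2.$$
So the output is within $\eta$ of $x^\dagger$ under every attack. ∎

### B. Non-convex costs satisfying the PŁ condition

All our lower bounds come from the following lemma, proved in the Appendix. It provides two costs with the same minimizers. From each cost an algorithm can find only one end of the set of minimizers, and the two ends are very far apart along that set.

**Lemma 2.** There are absolute constants $\kappa_0,c,C$ with the following property. Let $\kappa\ge\kappa_0$, let $M\ge1$ be an integer, and let $d\ge(2M)^C$. Then there is a random choice of functions $u_0,u_1:\mathbb R^d\to[0,\infty)$ and sets $\mathcal X,U_0,U_1\subset\mathbb R^d$ such that the following hold.

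(i) For every $\theta\in[0,1]$, the function $u_\theta=(1-\theta)u_0+\theta u_1$ has an $L$-Lipschitz gradient, satisfies the PŁ inequality with constant $L/\kappa$, and has zero set $\mathcal X$. The set $\mathcal X$ is nonempty and lies in the ball of radius $R$ about $0$. Also $\|\nabla u_1-\nabla u_0\|\le CLR$ everywhere.

(ii) For $j\in\{0,1\}$, a possibly randomized procedure whose only access to the random choice is through $K$ evaluations of $\nabla u_j$ returns a point of $U_j$ with probability at most $(K+1)2^{-d/3}$.

(iii) Every sequence $o_0,\dots,o_M$ with $o_0\notin U_0$ and $o_M\notin U_1$ satisfies
$$\max_l\mathrm{dist}(o_l,\mathcal X)+\max_l\|o_{l+1}-o_l\|\ge cR\,M^{-C/\kappa}.$$

(iv) There is a 1-Lipschitz function $\psi:\mathbb R^d\to[0,R/9]$ such that $|\psi(o)-jR/9|\le\mathrm{dist}(o,\mathcal X)$ whenever $o\notin U_j$.

**Theorem 2.**

(a) Assume (2). Option A, stopped after any number $k$ of rounds, satisfies
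$$\mathrm{Err}\le\sqrt\kappa\,R\,e^{-5k/(18\kappa)},\qquad\mathrm{Inf}\le20\sqrt\kappa\,R\,\delta^{1/(5\kappa)}.$$

(b) Let $\kappa\ge\kappa_0$ and $d\ge(N/f)^C$. Every deterministic algorithm with budget $K\le2^{d/4}$ satisfies
$$\mathrm{Err}+\mathrm{Inf}\ge cR\,(f/N)^{C/\kappa}.$$

*Remark.* Take $f=1$ and $\kappa=\ln N$ with $N$ large. Then (2) holds with much room, and the error can be driven to zero at a linear rate. Yet against every accurate algorithm covered by (b), there is an instance on which one agent moves the output by $\Omega(R)$.

In the proof, the faulty agents follow the protocol, using costs that have the same minimizers as everyone else's, so no detection rule helps. Each honest cost alone determines $\mathcal X^\star$, so the obstacle is computational.

*Proof.* (a) The error bound follows from (3) and Lemma 1(a). Let $x_k,x_k'$ be the iterates under two attacks. The map $x\mapsto x-\nabla q_{\mathcal H}(x)/L$ is 2-Lipschitz, so
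$$\|x_{k+1}-x_{k+1}'\|\le2\|x_k-x_k'\|+4\delta\rho_0.$$
Hence $\|x_k-x_k'\|\le4\sqrt\delta\,\rho_0$ for all $k\le k_*:=\lfloor\frac12\log_2(1/\delta)\rfloor$. After round $k_*$, each execution travels at most
$$6\rho_0\,e^{-5k_*/(18\kappa)}\le6e^{5/18}\rho_0\,\delta^{5/(36\kappa\ln2)}\le8\rho_0\,\delta^{1/(5\kappa)}.$$
Adding these bounds and using $\rho_0\le\sqrt\kappa R$ proves (a).

(b) Apply Lemma 2 with $M=\lceil N/f\rceil$. For $0\le l\le M$, give cost $u_1$ to the first $\min\{lf,N\}$ agents and cost $u_0$ to the others. Let $o_l$ be the output when every agent follows the protocol with these costs.

The execution for $l=0$ evaluates only $\nabla u_0$, and the one for $l=M$ only $\nabla u_1$. Since $2(K+1)2^{-d/3}<1$, property (ii) lets us fix the random choice so that $o_0\notin U_0$ and $o_M\notin U_1$.

Assignments $l$ and $l+1$ differ on at most $f$ agents. Declare those agents faulty and the others honest. Every average of honest costs is some $u_\theta$, so by (i) this is an instance with $\mathcal X^\star=\mathcal X$. The faulty agents induce $o_l$ by running the protocol with $u_0$, and $o_{l+1}$ by running it with $u_1$. Thus all the points $o_l$ are within $\mathrm{Err}$ of $\mathcal X$, and consecutive ones are within $\mathrm{Inf}$ of each other. Property (iii) and $M\le2N/f$ finish the proof. ∎

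### C. Stochastic gradients and identical costs

If all honest costs are equal and gradients are exact, a majority vote removes all influence. We now use the noise model of [1]: each evaluation returns an unbiased estimate of the gradient with variance at most $\sigma^2>0$, computed from a fresh independent sample. The agents' noise distributions are part of the instance.

Let $V(K)$ be the supremum over $d$ of the infimum of $\mathrm{Err}+\mathrm{Inf}$ over deterministic algorithms with budget $K$, where only instances with identical honest costs are considered.

**Theorem 3.** Fix $N,f,L,\mu,R,\sigma$ with $\kappa\ge\kappa_0$. For all sufficiently large $K$,
$$cR\,K^{-C/\kappa}\le V(K)\le R\,K^{-1/(6\kappa)}.$$

*Remark.* In the rate $O(1/k)$ of [1], the condition number affects only the constant. For the returned point it affects the exponent.

*Proof.* For the upper bound, use $k=\lceil\frac14\log_2K\rceil$ rounds. In each round every agent reports the average of $b=\lfloor K/(Nk)\rfloor$ samples. Among balls centered at a report and containing more than $N/2$ reports, the server finds a smallest one. It takes a gradient step of size $1/L$ using the center.

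Let $r$ be the largest error of an honest report, so that $\mathbb Er\le\sigma\sqrt{N/b}$. The chosen ball has radius at most $2r$ and contains an honest report, so its center has error at most $3r$. As in Theorem 2(a), the expected distance from the output to the $k$th iterate of exact gradient descent is at most
$$3\cdot2^k\sigma\sqrt{N/b}\,/L=O\big(K^{-1/4}\sqrt{\log K}\big).$$
That iterate does not depend on the attack. Exact gradient descent contracts $\rho^2$ by the factor $1-1/\kappa$, so the iterate is within $\sqrt\kappa RK^{-1/(8\kappa\ln2)}$ of $\mathcal X^\star$. Since $8\ln2<6$, the upper bound follows.

For the lower bound, let $J=\lceil CLR\sqrt{8K}/\sigma\rceil$, with $C$ from Lemma 2(i), and let $M=J\lceil N/f\rceil$. Then $M\le K$ for large $K$. Apply Lemma 2 with $d$ large enough that $2(K+1)2^{-d/3}<1$.

Move all agents from $u_0$ to $u_{1/J}$, at most $f$ at a time, then to $u_{2/J}$, and so on up to $u_1$. Let $o_0,\dots,o_M$ be the outputs when every agent follows the protocol and receives exact gradients of its assigned function. As before, fix the random choice so that $o_0\notin U_0$ and $o_M\notin U_1$.

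Assignments $l$ and $l+1$ involve only two functions $u_\theta$ and $u_{\theta'}$, with $\theta'=\theta+1/J$. Declare the switching agents faulty, and give every honest agent the true cost $u_\theta$. Honest agents assigned $u_\theta$ receive exact gradients. Those assigned $u_{\theta'}$ receive
$$\nabla u_{\theta'}(x)+8K\chi\,\big(\nabla u_\theta(x)-\nabla u_{\theta'}(x)\big),\qquad\chi\sim\mathrm{Bernoulli}\big(1/(8K)\big).$$
This is unbiased for $\nabla u_\theta(x)$ and has variance at most $8K(CLR/J)^2\le\sigma^2$.

With probability at least $7/8$, no sample in an execution has $\chi=1$. So one attack yields $o_l$, and another yields $o_{l+1}$, each with probability at least $7/8$. Both points are therefore within $\frac87\mathrm{Err}$ of $\mathcal X$. Every coupling produces this pair with probability at least $3/4$, so $\|o_{l+1}-o_l\|\le\frac43\mathrm{Inf}$. Now apply (iii). ∎

### D. Randomized algorithms

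We return to exact gradients. The hard instance in Theorem 2(b) depends on the algorithm, which suggests that randomization may help. It helps substantially, but it cannot remove the influence.

**Theorem 4.**

(a) Assume (2). Option S, stopped after any number $k$ of rounds, satisfies
$$\mathrm{Err}\le\sqrt\kappa\,R\,e^{-k/(32\kappa^3)},\qquad\mathrm{Inf}\le C\kappa^{9/2}R\,f/N.$$

(b) Let $\kappa\ge2\kappa_0$ and $d\ge C$. Every randomized algorithm with budget $K\le2^{d/4}$ and $\mathrm{Err}\le R/72$ satisfies
$$\mathrm{Inf}\ge cR\,\min\{1,\ \kappa f/N\}.$$

*Remark.* When (2) holds with equality, part (b) gives influence $\Omega(R)$. The attacks in its proof only follow the protocol, so hiding the algorithm's random choices does not help.

*Proof.* (a) The error bound follows from (3) and Lemma 1(c). Run two executions with the same indices $i_k$, and let $\tau$ be the first round in which $i_k$ is not safe. The iterates agree up to $x_\tau$. Given the past and $\tau\ge k$, the event $\tau=k$ has probability at most $2f/N$.

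On that event, each execution moves at most $\rho_k/(4\kappa^2)$ in round $k$. Since $\rho$ is $\sqrt\kappa$-Lipschitz, each then has $\rho_{k+1}\le2\rho_k$, and travels a further expected distance of at most $16\kappa\rho_k$. The expected distance between the outputs is therefore at most
$$\sum_{k\ge0}\frac{2f}N\cdot34\kappa\,\mathbb E\rho_k\le\frac{68\kappa f}N\cdot32\kappa^3\sqrt\kappa\,R.$$

(b) Apply Lemma 2 with $\kappa_0$ in place of $\kappa$ and with $M=1$. Call
$$n=\min\big\{N,\ \max\{3f,\lceil2\kappa_0N/\kappa\rceil\}\big\}$$
of the agents *active*, and give the others the zero cost. Switch the active agents from $u_0$ to $u_1$, at most $f$ at a time, in $M'=\lceil n/f\rceil$ steps. Let $o_0,\dots,o_{M'}$ be the random outputs.

At each step, declare the switching agents faulty. Since $n>2f$, every set of $N-2f$ honest agents contains an active one, so Definition 1 holds. Moreover, $q_{\mathcal H}=\lambda u_\theta$ for some $\theta$ and some $\lambda\ge n/(2N)\ge\kappa_0/\kappa$, so Assumption 2 holds. As $\psi$ is 1-Lipschitz,
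$$\mathbb E\psi(o_{M'})-\mathbb E\psi(o_0)\le M'\,\mathrm{Inf}.$$

Now average over the random choice in Lemma 2. By (ii), each of the events $o_0\in U_0$ and $o_{M'}\in U_1$ has probability at most $1/4$. By (iv),
$$\mathbb E\psi(o_0)\le\mathrm{Err}+\frac R{36},\qquad\mathbb E\psi(o_{M'})\ge\frac R9-\mathrm{Err}-\frac R{36}.$$
Hence $M'\,\mathrm{Inf}\ge R/36$. Finally, $M'\le C\max\{1,N/(\kappa f)\}$. ∎

## V. Conclusion

Under $2f$-redundancy, convex and PŁ costs admit similar guarantees on the optimal value but very different guarantees on the returned point. For PŁ costs in high dimension and subexponential budgets, the optimal Byzantine influence scales as $(f/N)^{\Theta(1/\kappa)}$ for deterministic algorithms and as $f/N$ for randomized ones.

The absolute constants in our lower bounds are very large, and we have not tried to reduce them. The factors polynomial in $\kappa$ in Theorems 2 and 4 remain to be determined. Our hard costs have Lipschitz gradients, as assumed in [1], but are not twice differentiable. We leave open whether a bound on higher derivatives changes the answer.

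## Appendix: Proofs of Lemmas 1–2

### Proof of Lemma 1

Write $g=\nabla q_{\mathcal H}(x_k)$ and $\Gamma=\Gamma(x_k)$. At least $N-f$ reports have norm at most $\Gamma$, so every retained report does. If $\rho_k=0$, the iterate does not move, so assume $\rho_k>0$.

(b) Take the first $|\mathcal H|-f$ honest agents in the server's order. Even if all faulty agents precede them, they are among the first $N-f$ agents.

(a) Each safe agent has weight at least $1/|\mathcal H|$ both in the retained average and in $g$. After these common weights are removed, each average has total weight $f/|\mathcal H|\le\delta$ left, on vectors of norm at most $\Gamma$. Thus $\|e_k\|\le2\delta\Gamma$. By (4) and (2), this is at most $2\delta L\rho_k\le\frac23\|g\|$. Smoothness gives
$$q_{\mathcal H}(x_k)-q_{\mathcal H}(x_{k+1})\ge\frac{\|g\|^2-\|e_k\|^2}{2L}\ge\frac{5\|g\|^2}{18L}.$$
Using $\|g\|\ge\mu\rho_k$, we obtain
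$$\rho_k-\rho_{k+1}\ge\frac{\rho_k^2-\rho_{k+1}^2}{2\rho_k}\ge\frac{5\|g\|}{18L}.\tag{5}$$
The right side is at least $5\rho_k/(18\kappa)$ and at least $\frac16\|x_{k+1}-x_k\|$. Both claims follow.

(c) Let $v$ be the direction used, so that $x_{k+1}=x_k-\beta v$ and $\|v\|\le\Gamma$. With (4), this gives the bound on the step.

If $i_k$ is safe, then $v=\nabla q^{i_k}(x_k)$. If $i_k$ is one of the other $f$ honest agents, then $v$ is either that gradient or $0$. So, even if the attack sees $i_k$,
$$\mathbb Ev=\frac{|\mathcal H|}N(g+e),\qquad\|e\|\le\frac{2f\Gamma}{|\mathcal H|}\le\frac23\|g\|.$$
By (2), $|\mathcal H|/N\ge3/4$. The expected decrease of $q_{\mathcal H}$ is therefore at least
$$\frac\beta4\|g\|^2-\frac L2\beta^2\kappa^2\|g\|^2=\frac\beta8\|g\|^2.$$
As in (5), $\mathbb E[\rho_k-\rho_{k+1}]\ge\beta\|g\|/8$. This is at least $\rho_k/(32\kappa^3)$ and at least $\|x_{k+1}-x_k\|/(8\kappa)$. Summing over rounds finishes the proof. ∎

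### An energy on probability measures

The proof of Lemma 2 needs two further lemmas. Fix $\gamma\in(0,1/2]$ and an integer $n\ge2$. Let $\mathcal P$ be the simplex of probability measures on $\{1,\dots,n\}$, and let $\mathbf 1_s$ be the point mass at $s$.

Below, $J$ ranges over all nonempty finite intervals of $\mathbb Z$. An interval with $\ell$ elements has weight $c_J=\ell^{\gamma-2}$. For a signed measure $\xi$ on $\{1,\dots,n\}$ of total mass zero, put
$$\|\xi\|^2=\sum_Jc_J\,\xi(J)^2.$$
At most $2n$ intervals of each length contribute, so the sum converges. This makes the affine hull of $\mathcal P$ a Euclidean space of dimension $n-1$.

Exactly $\min\{\ell,|s-s'|\}$ intervals of length $\ell$ contain $s$ but not $s'$. Hence
$$\|\mathbf 1_s-\mathbf 1_{s'}\|^2=2S(|s-s'|),\qquad S(r):=\sum_{\ell\ge1}\ell^{\gamma-2}\min\{\ell,r\}.$$
The function $S$ is increasing. Comparison with integrals gives, for integers $r\ge1$,
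$$\sum_{\ell>r}\ell^{\gamma-2}\le2r^{\gamma-1},\qquad\frac{r^\gamma-1}\gamma\le S(r)\le\frac{2r^\gamma}\gamma.\tag{6}$$
So at large scales, the distance between point masses grows like $|s-s'|^{\gamma/2}$.

For a constant $\Lambda\ge20$, define
$$\varphi(t)=t^2-\Lambda\big(t-\tfrac12\big)_+^2+\big(\tfrac\Lambda4-1\big)t,\qquad G(\nu)=\sum_Jc_J\,\varphi(\nu(J)).$$
The function $\varphi(t)+t(1-t)$ equals $\frac\Lambda4t$ on $[0,\frac12]$ and $\frac\Lambda4(4t-1)(1-t)$ on $[\frac12,1]$. Therefore
$$t(1-t)\le\varphi(t)\le\Lambda\,t(1-t)\qquad(0\le t\le1).\tag{7}$$
Grouping intervals by their intersection with $\{1,\dots,n\}$ writes $G$ as a finite sum, so $G$ is continuously differentiable. It vanishes at every point mass. Conversely, (7) gives
$$\min_s\|\nu-\mathbf 1_s\|^2\le\sum_s\nu(\{s\})\|\nu-\mathbf 1_s\|^2=\sum_Jc_J\,\nu(J)(1-\nu(J))\le G(\nu).\tag{8}$$

The two nonlinear terms of $\varphi$ have different roles. The negative term acts only on intervals that hold a majority of the mass, and it pulls mass toward the median. The term $t^2$ rewards spreading out any other cluster. The next lemma shows that one move benefits from both.

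**Lemma 3.** There are absolute constants $\Lambda$ and $\gamma_0$ such that the following holds for $\gamma\le\gamma_0$. If $\nu\in\mathcal P$ and $G(\nu)>100\Lambda/\gamma$, then there is $\xi\ne0$ with $\nu+\xi\in\mathcal P$ and
$$\langle\nabla G(\nu),\xi\rangle\le-\sqrt{\frac{\gamma\,G(\nu)}{4\Lambda}}\ \|\xi\|.$$

*Proof.* *Step 1: the direction.* Let $m\in\{1,\dots,n\}$ be a median of $\nu$. Every interval with $\nu(J)>\frac12$ contains $m$. Let $w\ge0$ be the least integer such that each of $\{s>m+w\}$ and $\{s<m-w\}$ has mass at most $\frac15$. Put $I=[m-w,m+w]$ and $v=w+1$. Then $\nu(I)\ge\frac35$.

Let $\nu^-$ be the restriction of $\nu$ to $\{|s-m|\ge w\}$. Form $\nu^+$ by spreading the mass at points $s\ge m+w$ uniformly over $[m,m+w]$, and the mass at points $s\le m-w$ uniformly over $[m-w,m]$. If $w=0$, this means $\nu^+=\mathbf 1_m$. Let $\xi=\nu^+-\nu^-$.

Mass moves only toward $m$ and never past it. Thus $\nu+\xi\in\mathcal P$, and:

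- $\xi(J)\ge0$ whenever $m\in J$;
- $\xi(J)=1-\nu(J)$ whenever $J\supseteq I$;
- $\nu^+$ is supported in $I$ and gives each point mass at most $1/v$.

Define
$$E_1=\sum_{J\supseteq I}c_J(1-\nu(J)),\qquad E_2=\sum_{J\not\supseteq I}c_J\,\nu^-(J)^2,\qquad E=\frac\Lambda{20}E_1+E_2.$$

*Step 2: the cost of the added mass.* We claim that
$$\sum_{J\not\supseteq I}c_J\big(\nu(J)+\nu^+(J)\big)\nu^+(J)\le18v^\gamma.\tag{9}$$
For a length $\ell\le v$, we have $\nu^+(J)\le\ell/v$ and $\sum_{|J|=\ell}(\nu(J)+\nu^+(J))\le2\ell$. These lengths contribute at most $\frac2v\sum_{\ell\le v}\ell^\gamma\le2v^\gamma$. For a length $\ell>v$, at most $4w$ intervals meet $I$ without containing it, and each contributes at most $2c_J$. By (6), these lengths contribute at most $16v^\gamma$. This proves (9).

*Step 3: the derivative, the norm and the energy.* For every $\ell$, we have $\sum_{|J|=\ell}\xi(J)=0$, so the linear term of $\varphi$ does not contribute to the derivative. Hence
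$$\langle\nabla G(\nu),\xi\rangle=\sum_Jc_J\Big[2\nu(J)-2\Lambda\big(\nu(J)-\tfrac12\big)_+\Big]\xi(J).$$
If $J\supseteq I$, the bracket is at most $2-\Lambda/5\le-\Lambda/10$. For any other $J$, the part containing $\Lambda$ contributes a nonpositive amount, because $\nu(J)>\frac12$ implies $\xi(J)\ge0$. Also $\nu(J)\xi(J)\le\nu(J)\nu^+(J)-\nu^-(J)^2$. With (9), this gives
$$\langle\nabla G(\nu),\xi\rangle\le-2E+36v^\gamma.\tag{10}$$

Next, $\xi(J)^2\le1-\nu(J)$ for $J\supseteq I$, and $\xi(J)^2\le\nu^-(J)^2+\nu^+(J)^2$ for all $J$. Using (9) again,
$$\|\xi\|^2\le E+18v^\gamma.\tag{11}$$

Finally, the sums $\sum_{J\not\ni m}c_J\nu(J)$ and $\sum_{J\ni m}c_J(1-\nu(J))$ both equal $\sum_s\nu(\{s\})S(|s-m|)$. The intervals that contain $m$ but not all of $I$ have total weight at most $2S(w)$. By (7) and (6),
$$G(\nu)\le2\Lambda\big(E_1+2S(w)\big)\le40E+\frac{8\Lambda v^\gamma}\gamma.\tag{12}$$

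*Step 4: the gain exceeds the cost.* We show that
$$E\ge36v^\gamma.\tag{13}$$
Choose a large integer $A$, then $\Lambda$ large in terms of $A$, and put $\gamma_0=1/\log_2A$. Then $A^\gamma\le2$.

If $w<A$, then $v^\gamma\le2$. By (12) and the hypothesis, $40E\ge84\Lambda/\gamma$. So $E\ge72$ and (13) holds.

Suppose $w\ge A$. By minimality of $w$, one of $\{s\ge m+w\}$ and $\{s\le m-w\}$ has mass greater than $\frac15$. By symmetry, assume it is the first. Let $b=\lceil w/A\rceil\le2w/A$. One of the following cases occurs.

- *The set $\{s\ge m+w+b\}$ has mass at least $\frac1{10}$.* There are $wb$ intervals with left endpoint in $(m-2w,m-w]$ and right endpoint in $[m+w,m+w+b)$. They contain $I$, miss this set, and have length at most $4w$. Thus $E_1\ge w^\gamma/(160A)$.

- *The block $[m+w,m+w+b)$ has mass at least $\frac1{10}$.* For $2b\le\ell\le w$, at least $\ell/2$ intervals of length $\ell$ contain the block, and none of them contains $I$. Thus
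$$E_2\ge\frac1{200}\sum_{\ell=2b}^w\ell^{\gamma-1}\ge\frac{(w/A)^\gamma}{200}\ln\frac A4\ge\frac{w^\gamma}{400}\ln\frac A4.$$

With $A$ and then $\Lambda$ large enough, both cases give $E\ge72w^\gamma\ge36v^\gamma$. This proves (13).

By (10)–(13), we have $\langle\nabla G(\nu),\xi\rangle\le-E<0$, $\|\xi\|^2\le2E$ and $G(\nu)\le2\Lambda E/\gamma$. The lemma follows. ∎

### A PŁ function with a long set of minimizers

**Lemma 4.** Let $0<\gamma\le\gamma_0$ and let $M\ge1$ be an integer. On a Euclidean space of dimension at most $MC^{1/\gamma}$, there is a function $Q\ge0$ with 1-Lipschitz gradient whose zero set $Y$ contains $a_0=0$ and a unit vector $a_1$, such that:

(a) $Q\le(C/\gamma)\|\nabla Q\|^2$;

(b) for every $y$, the point $y-\nabla Q(y)$ is within distance $1$ of both $a_0$ and $a_1$;

(c) every sequence $a_0=y_0,y_1,\dots,y_M=a_1$ in $Y$ has a step of length at least $M^{-\gamma/2}/4$.

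*Proof.* Let $r=\lceil(1600\Lambda)^{1/\gamma}\rceil$ and $n=Mr+1$. Work in the affine hull of $\mathcal P$, with origin $\mathbf 1_1$. Define
$$G_+(\nu)=\frac{(G(\nu)-100\Lambda/\gamma)_+}{4\Lambda},\qquad Q(y)=\min_{\nu\in\mathcal P}\Big\{G_+(\nu)+\tfrac12\|y-\nu\|^2\Big\}.$$
The zero set of $Q$ is $Y=\{\nu\in\mathcal P:G(\nu)\le100\Lambda/\gamma\}$, which contains all point masses.

Since $\varphi(t)+\Lambda t^2$ is convex, $G_++\frac14\|\cdot\|^2$ is a maximum of two convex functions on $\mathcal P$. So $\frac12\|y\|^2-Q(y)$ is the convex conjugate of a $\frac12$-strongly convex function. It is therefore convex with a 2-Lipschitz gradient, and this gradient is the unique minimizer $\nu(y)$. By cocoercivity, $\nabla Q(y)=y-\nu(y)$ is 1-Lipschitz.

Write $\nu=\nu(y)$. If $G_+(\nu)>0$, take $\xi$ from Lemma 3. Optimality of $\nu$ in the direction $\xi$ gives $\langle\nabla G(\nu),\xi\rangle/(4\Lambda)\ge\langle\nabla Q(y),\xi\rangle$. Hence
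$$\|\nabla Q(y)\|^2\ge\frac{\gamma\,G(\nu)}{64\Lambda^3}\ge\frac{\gamma\,G_+(\nu)}{16\Lambda^2}.$$
The outer inequality also holds when $G_+(\nu)=0$. Since $Q(y)=G_+(\nu)+\frac12\|\nabla Q(y)\|^2$, this proves (a).

Let $\zeta=\sqrt{r^\gamma/\gamma}$. By (8), every point of $Y$ is within $\zeta/4$ of a point mass. By (6), point masses whose locations differ by at least $r$ are at distance at least $\zeta$.

Given a sequence of $M$ steps in $Y$ from $\mathbf 1_1$ to $\mathbf 1_n$, choose a nearby point mass for each term, keeping the two endpoints. Two consecutive locations differ by at least $(n-1)/M=r$. So some step has length at least $\zeta/2$.

The diameter of $\mathcal P$ is $\Delta=\|\mathbf 1_n-\mathbf 1_1\|$, and $\Delta\le2M^{\gamma/2}\zeta$ by (6). Replace $Q(y)$ by $Q(\Delta y)/\Delta^2$, and let $a_0,a_1$ correspond to $\mathbf 1_1,\mathbf 1_n$. This preserves smoothness and (a). It gives (b) because $\nu(y)\in\mathcal P$, and (c) because $\zeta/(2\Delta)\ge M^{-\gamma/2}/4$. ∎

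### Proof of Lemma 2

We first build the functions with $R=9$ and an absolute smoothness constant, for a parameter $\gamma\le\gamma_0$ chosen at the end.

*Step 1: the construction.* Take $Q$ from Lemma 4. Write a point of $\mathbb R^d$ as $(y,z_0,z_1)$, where $y$ is the argument of $Q$ and each $z_j$ has dimension at least $d/3$. Let $\mathbb B$ denote the ball of radius $6$ about the origin in either $z$-space. Draw two independent *keys* $p_0,p_1$ uniformly from these balls.

Fix a smooth nondecreasing function $h$ with $h(t)=t$ on $[0,4]$ that is constant on $[8,\infty)$. Let $\bar h(t)=49h(t/49)$, which equals $t$ on $[0,196]$. Let $\omega(a,b)=ab/(a+b)$, with $\omega(0,0)=0$. For vectors $s,t$, define
$$F_\theta(s,t)=(1-\theta)\,\omega\big(\|s\|^2,h(\|t\|^2)\big)+\theta\,\omega\big(\|s\|^2,\bar h(\|t\|^2)\big).$$
With $s_j=y-a_j$ and $t_j=z_j-p_j$, set $u_\theta=Q(y)+P_\theta$, where
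$$P_\theta=4F_\theta(s_0,t_0)+4F_{1-\theta}(s_1,t_1)+\mathrm{dist}(z_0,\mathbb B)^2+\mathrm{dist}(z_1,\mathbb B)^2.$$
The function $u_\theta$ is affine in $\theta$. For every $\theta$, its zero set is
$$\mathcal X=\big\{(y,z_0,z_1):\ y\in Y,\ \ z_0,z_1\in\mathbb B,\ \text{ and for each }j,\ y=a_j\text{ or }z_j=p_j\big\}.$$
In words, a minimizer can leave the end $a_j$ only if it contains the key $p_j$. The cost $u_j$ hides $p_j$ and reveals the other key.

The set $\mathcal X$ contains $(a_0,p_0,p_1)$. By Lemma 4(b), it lies in the ball of radius $\sqrt{73}<9$.

*Step 2: smoothness.* The first derivatives of $\omega$ are
$$\omega_a=\frac{b^2}{(a+b)^2},\qquad\omega_b=\frac{a^2}{(a+b)^2},$$
and its second derivatives are at most $2/(a+b)$ in absolute value. The functions substituted for $a$ and $b$ are nonnegative with bounded Hessians, so $\|\nabla a\|^2+\|\nabla b\|^2\le C(a+b)$. By the chain rule, $F_\theta$ has a bounded Hessian away from the origin, and its gradient tends to zero at the origin.

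Thus $P_\theta$ and $u_\theta$ have $L_0$-Lipschitz gradients for an absolute constant $L_0$. As $F_\theta$ is nonnegative, bounded and smooth, its gradient is bounded. Hence $\|\nabla u_1-\nabla u_0\|\le C$.

*Step 3: the PŁ inequality.* Fix a point and let $D=\|\nabla u_\theta\|$ there. We first prove
$$P_\theta\le CD^2.\tag{14}$$
Write $F^j$ for the term $F_\theta(s_0,t_0)$ when $j=0$, and for $F_{1-\theta}(s_1,t_1)$ when $j=1$.

The vector $\nabla_tF^j$ is a nonnegative multiple of $z_j-p_j$. Since $p_j\in\mathbb B$, it has nonnegative inner product with the gradient of $\mathrm{dist}(z_j,\mathbb B)^2$. Therefore
$$D^2\ge16\|\nabla_tF^j\|^2+4\,\mathrm{dist}(z_j,\mathbb B)^2.\tag{15}$$
This bounds the last two terms of $P_\theta$. Since $F^0$ and $F^1$ are bounded, it suffices to prove (14) when $D<c_0$, for an absolute constant $c_0\le\frac12$ fixed below. In that case (15) gives $\|t_j\|\le13$.

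We have $\nabla_sF^j=\lambda_js_j$ with $\lambda_j\in[0,2]$. So
$$\nabla_yu_\theta=\nabla Q(y)+4\lambda_0s_0+4\lambda_1s_1=(1+4\lambda_0+4\lambda_1)(y-y'),\tag{16}$$
where $y'$ is a convex combination of $y-\nabla Q(y)$, $a_0$ and $a_1$. By Lemma 4(b), $\|s_j\|\le1+D\le2$. Also $\|\nabla Q(y)\|\le\|s_j\|$ for both $j$, because $\nabla Q(a_j)=0$.

Call the index $j$ *near* if $\|t_j\|\le\|s_j\|$, and *far* otherwise.

- If $j$ is near, then $h$ and $\bar h$ act as the identity and $\|\nabla_tF^j\|\ge\|t_j\|/2$. By (15), $\|t_j\|\le D/2$. It follows that $F^j\le\|t_j\|^2\le D^2/4$ and $\|\nabla_sF^j\|\le\|t_j\|\le D/2$.
- If $j$ is far, then $h(\|t_j\|^2)$ and $\bar h(\|t_j\|^2)$ are at least $\|s_j\|^2$. Hence $\lambda_j\ge\frac12$. Also $F^j\le\|s_j\|^2$.

If both indices are near, (14) follows. If $j$ is far and the other index is near, then (16) gives $D\ge2\|s_j\|-\|s_j\|-2D$. So $\|s_j\|\le3D$, and (14) follows again.

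It remains to rule out that both indices are far. If $\|s_j\|\le\frac1{10}$ for some $j$, then $\|s_{1-j}\|\ge\frac9{10}$, and (16) gives
$$D\ge\tfrac{18}{10}-\tfrac8{10}-\tfrac1{10}>c_0.$$
Otherwise $\frac1{10}<\|s_j\|<\|t_j\|\le13$ for both $j$. One of $F^0,F^1$ puts weight at least $\frac12$ on $\bar h$, which acts as the identity in this range. For that index, (15) gives
$$D\ge4\|t_j\|\Big(\frac{\|s_j\|^2}{\|s_j\|^2+\|t_j\|^2}\Big)^2.$$
The right side is bounded below by a positive absolute constant. Taking $c_0$ smaller than this constant gives a contradiction. This proves (14).

Now $\|\nabla P_\theta\|^2\le2L_0P_\theta\le CD^2$, so $\|\nabla Q(y)\|\le CD$. By Lemma 4(a) and (14), $u_\theta\le(C/\gamma)D^2$. Thus $u_\theta$ satisfies the PŁ inequality with constant $L_0\gamma/C_1$, for an absolute constant $C_1$.

*Step 4: the keys are hard to find.* Let $U_j=\{\|z_j-p_j\|\le3\}$. On the open complement of $U_j$, the function $u_j$ agrees with the function $\tilde u_j$ obtained by replacing $h(\|t_j\|^2)$ with the constant $h(8)$. The function $\tilde u_j$ does not depend on $p_j$.

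Run the procedure on $\tilde u_j$. Its $K$ queries and its output are independent of $p_j$. By comparing volumes, each of them lies in $U_j$ with probability at most $2^{-d/3}$. If none does, the run on $u_j$ is identical. This proves (ii).

*Step 5: the two ends.* If $o\notin U_j$ and $\mathrm{dist}(o,\mathcal X)<3$, then a nearest point of $\mathcal X$ has $z_j\ne p_j$, and hence $y=a_j$. This gives (iv) with $\psi=\min\{1,\|y\|\}$. If $\mathrm{dist}(o,\mathcal X)\ge3$, the inequality in (iv) is trivial.

For (iii), let $\eta=\max_l\mathrm{dist}(o_l,\mathcal X)$. We may assume $\eta<3$. The $y$-components of nearest points of $\mathcal X$ then form a sequence in $Y$ from $a_0$ to $a_1$. By Lemma 4(c),
$$2\eta+\max_l\|o_{l+1}-o_l\|\ge M^{-\gamma/2}/4.$$

*Step 6: the parameters.* Put
$$\kappa_0=\frac{C_1}{\gamma_0},\qquad\gamma=\max\Big\{\frac{C_1}\kappa,\ \frac{\gamma_0}{\log_2(2M)}\Big\}.$$
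Then $\gamma\le\gamma_0$, the PŁ constant is at least $L_0/\kappa$, and $M^{-\gamma/2}\ge\frac12M^{-C_1/\kappa}$. The dimension of $y$ is at most a fixed power of $2M$. So $d\ge(2M)^C$, with $C$ large enough, leaves at least $d/3$ coordinates for each $z_j$.

Finally, replace $u_\theta(x)$ by $(L/L_0)(R/9)^2u_\theta(9x/R)$, and scale $\mathcal X$, $U_0$, $U_1$ and $\psi$ accordingly. This gives (i)–(iv). ∎
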